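\documentclass[11pt]{article}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\PC}{{\cal P}_{\cal C}}
\newcommand{\cO}{{\cal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A cube-root law for the subgradient method with\\ non-monotone line search and a fixed step-size cap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subgradient method with non-monotone line search of Ferreira, Grapiglia, Santos and Souza has two safeguards: an Armijo constant $\rho>1/2$, and a cap on the step size that vanishes with the tolerance. We replace the cap by a constant and let the step sizes grow as well as shrink, as in ordinary backtracking. We then study the worst-case error of the best of $N$ iterates for Lipschitz convex functions on compact convex sets. For a fixed backtracking factor and small $\rho$, the best non-increasing tolerances give an error $N^{-\Theta(\rho^{1/3})}$. With $\rho=10^{-4}$, step halving and tolerances $1/\sqrt{k}$, the worst-case error is at least of order $N^{-0.3}$. These lower bounds use strongly convex functions, a dimension that grows with $N$, and a worst-case choice of subgradients. In contrast, the tolerances $1/\sqrt{k}$ retain the rate $\cO(1/\sqrt N)$ for every $\rho\in[3/8,1)$.
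\end{abstract}

\section{Introduction}

With suitable prefixed step sizes, the subgradient method \cite{Shor} minimizes a Lipschitz convex function $f$ over a compact convex set $\cC$ with error $\cO(1/\sqrt N)$ after $N$ iterations, and in high dimension this order is optimal \cite{NesterovBook}. A monotone line search may instead stall at a non-optimal point; see \cite{AslOverton} and its references. One remedy is to relax the Armijo condition by an additive tolerance, a device developed for smooth problems in \cite{LiFukushima,SachsSachs,GrapigliaSachs}. Ferreira, Grapiglia, Santos and Souza \cite{FGSS} accept a step size $t$ along $-s_k$, where $s_k\in\partial f(x_k)$, only if
\begin{equation}\label{eq:test}
f\big(\PC(x_k-ts_k)\big)\le f(x_k)-\rho t\|s_k\|^2+\gamma_k,
\end{equation}
where $(\gamma_k)$ is positive and non-increasing. They obtain the rate $\cO(1/\sqrt N)$ for $\gamma_k=1/\sqrt k$, and the rate $\cO(1/N)$ for strongly convex $f$ and $\gamma_k$ a suitable multiple of $1/k$. Their results come with two safeguards: $\rho>1/2$, and $t$ is capped by a constant times $\gamma_k$.

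The cap keeps the step sizes of the order of a prefixed sequence, so the classical estimate gives the rate $\cO(1/\sqrt N)$ whatever $\rho$ is. This leaves open what the test \eqref{eq:test} achieves by itself. We therefore consider ordinary backtracking by a factor $\beta$ below a fixed cap $\alpha$. The search may start from $\alpha$, or from the previous step size divided by $\beta$. We prove the following for the best of the first $N$ iterates.
\begin{itemize}
\item If $\rho\ge3/8$ and $\gamma_k=1/\sqrt k$, the error is still $\cO(1/\sqrt N)$ (Theorem~\ref{th:38}). Thus both safeguards can be weakened at once.
\item They cannot both be dropped. For the customary value $\rho=10^{-4}$ \cite{NocedalWright}, with $\beta=1/2$ and $\gamma_k=1/\sqrt k$, the worst-case error is at least of order $N^{-0.3}$ (Theorem~\ref{th:lower} and Remark~\ref{rm:num}).
\item For all sufficiently small $\rho$, the worst-case error under the best non-increasing tolerances lies between constant multiples of
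\[
N^{-C_\beta\,\rho^{1/3}}\qquad\text{and}\qquad N^{-\rho^{1/3}/1400},
\]
where $C_\beta$ depends only on $\beta$ (Theorem~\ref{th:main}). So the optimal convergence exponent has exact order $\rho^{1/3}$ as $\rho\to0$. This is our main result.
\end{itemize}
The worst case is taken over all dimensions and all choices of subgradients. The lower bounds hold even for strongly convex functions with a modulus independent of $N$. They arise because the tolerance can be amplified. Many short steps raise $f$ by about $\gamma_k$ each. A longer step spends only a small part of this increase on passing \eqref{eq:test}, and the process repeats at the next scale. In the end, steps of full size $\alpha$ are accepted again and again.

Without constraints and with $\rho=1/2$, condition \eqref{eq:test} is the test in Nesterov's universal gradient method \cite{NesterovUniversal}, which needs no cap. Our interest is therefore in $\rho<1/2$, where we know of no earlier rate without a vanishing cap for this class of functions. The bounds in \cite{GrapigliaSachs} allow every $\rho\in(0,1)$, but require a Lipschitz gradient. The recent non-monotone subgradient methods of \cite{Aragon,Kanzow} concern upper-$C^2$ functions, and a convex function of that class is smooth. For the monotone Armijo--Wolfe search, Asl and Overton \cite{AslOverton} show failure when the Armijo constant is too \emph{large}. Our examples show that, once a tolerance is present, a small constant has its own cost. With prefixed step sizes, the objective can climb enough to spoil the \emph{last} iterate by a logarithmic factor \cite{Harvey,ZamaniGlineur,KornowskiShamir}. Here the loss is polynomial and affects the \emph{best} iterate. We borrow two tools from that literature: a weighted inequality of Zamani and Glineur \cite{ZamaniGlineur}, and the use in \cite{Harvey,ZamaniGlineur} of maxima of linear functions that open a new direction at each iteration. Our multi-scale step sizes resemble the schedule of \cite{AltschulerParrilo}, which serves a different purpose.

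Section~\ref{sec:prel} recalls two inequalities for subgradient steps. Section~\ref{sec:method} states the method and proves the upper bounds. The examples and the main theorem are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\PC$ for the Euclidean projection onto a non-empty closed convex set $\cC\subset\R^n$. A function $f$ is $\sigma$-strongly convex if $f-\frac\sigma2\|\cdot\|^2$ is convex. In this section $f:\R^n\to\R$ is convex, $x_1\in\cC$, and
\[
x_{k+1}=\PC(x_k-t_ks_k),\qquad s_k\in\partial f(x_k),\qquad f_k:=f(x_k),
\]
with arbitrary $t_k>0$. The first inequality is classical. It follows from the non-expansiveness of $\PC$ and the definition of a subgradient.

\begin{proposition}\label{pr:basic}
For all $z\in\cC$ and all $k$,
\[
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2t_k\big(f_k-f(z)\big)+t_k^2\|s_k\|^2 .
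\]
\end{proposition}

The second is a form of \cite[Lemma 2.1]{ZamaniGlineur}, whose short proof we repeat.

\begin{lemma}\label{le:ZG}
If $m\le p$ and $0<y_m\le\dots\le y_p$, then
\[
2\sum_{k=m}^{p}y_kt_k\sum_{i=m}^{k-1}y_i(f_{i+1}-f_i)\le\sum_{k=m}^{p}y_k^2t_k^2\|s_k\|^2 .
\]
\end{lemma}
\begin{proof}
Set $z_m=x_m$ and $z_k=\frac{y_{k-1}}{y_k}z_{k-1}+\big(1-\frac{y_{k-1}}{y_k}\big)x_k\in\cC$ for $k>m$. Convexity gives $y_k(f_k-f(z_k))\ge y_{k-1}(f_k-f(z_{k-1}))$. Hence, by induction,
\[
y_k\big(f_k-f(z_k)\big)\ge\sum_{i=m}^{k-1}y_i(f_{i+1}-f_i).
\]
Apply Proposition~\ref{pr:basic} with $z=z_k$, multiply by $y_k^2$ and sum over $k$. The distance terms telescope, because $y_k(x_k-z_k)=y_{k-1}(x_k-z_{k-1})$, and the first of them is zero.
\end{proof}

\section{Subgradient method with non-monotone line search and fixed cap}\label{sec:method}

Consider the problem
\begin{equation}\label{eq:prob}
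f^*:=\min\{f(x):~x\in\cC\}
\end{equation}
under two standing assumptions, in which $L,D>0$:
\begin{enumerate}
\item[(H1)] $f:\R^n\to\R$ is convex, and $\|s\|\le L$ for all $x\in\cC$ and $s\in\partial f(x)$;
\item[(H2)] $\cC\subset\R^n$ is non-empty, compact and convex, with diameter at most $D$.
\end{enumerate}
In particular, $f$ is $L$-Lipschitz on $\cC$. The method is the following.

\begin{algo}[Non-monotone backtracking with a fixed cap]\label{alg}\leavevmode
\begin{description}
\item[Step 0.] Take $\alpha>0$, $\rho,\beta\in(0,1)$, a non-increasing sequence $(\gamma_k)$ of positive numbers, and $x_1\in\cC$. Put $\alpha_1=\alpha$ and $k=1$.
\item[Step 1.] Take any $s_k\in\partial f(x_k)$.
\item[Step 2.] Let $t_k$ be the largest $t\in\{\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots\}$ that satisfies \eqref{eq:test}.
\item[Step 3.] Put $x_{k+1}=\PC(x_k-t_ks_k)$, and either $\alpha_{k+1}=\alpha$ or $\alpha_{k+1}=\min\{\alpha,t_k/\beta\}$. Increase $k$ by one and return to Step 1.
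\end{description}
\end{algo}

{\it All our upper and lower bounds hold for both options in Step 3.} We write
\[
\Delta_k:=f_k-f^*,\qquad \varepsilon_N:=\min\{\Delta_k:~k=1,\dots,N\},\qquad T_N:=\sum_{k=\lceil N/2\rceil}^{N}t_k .
\]
The first lemma adapts the step-size estimate of \cite{FGSS}.

\begin{lemma}\label{le:wd}
Step 2 is well defined. For every $N$, with $m=\lceil N/2\rceil$,
\begin{equation}\label{eq:TN}
T_N\ge\frac N2\min\Big\{\alpha,\frac{\beta\gamma_N}{2L^2}\Big\}
\end{equation}
and
\begin{equation}\label{eq:sum}
2T_N\varepsilon_N\le D^2+\frac{\gamma_mT_N}{\rho}+\frac1\rho\sum_{k=m}^Nt_k(f_k-f_{k+1}).
\end{equation}
\end{lemma}
\begin{proof}
By (H1), $f(\PC(x_k-ts_k))-f_k+\rho t\|s_k\|^2\le2L^2t$. So every $t\le\gamma_k/(2L^2)$ satisfies \eqref{eq:test}. Thus either $t_k=\alpha_k$ or $t_k>\beta\gamma_k/(2L^2)$. Since $\alpha_{k+1}\ge t_k$, induction gives $t_k\ge\min\{\alpha,\beta\gamma_k/(2L^2)\}$, and \eqref{eq:TN} follows. For \eqref{eq:sum}, sum Proposition~\ref{pr:basic} over $k=m,\dots,N$ with $z$ a solution of \eqref{eq:prob}, and use $\rho t_k\|s_k\|^2\le f_k-f_{k+1}+\gamma_m$.
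\end{proof}

\begin{remark}
Algorithm~\ref{alg} may accept its first trial step, as in \cite{GrapigliaSachs}, so the step sizes can grow. In the arXiv version of \cite{FGSS} the backtracking index starts at $1$, which makes them non-increasing. In that case summation by parts bounds the last sum in \eqref{eq:sum} by $\alpha LD$, and the rate $\cO(1/\sqrt N)$ needs neither safeguard. Growth of the step sizes is therefore essential in Section~\ref{sec:ex}. One factor $1/\beta$ per iteration will be enough.
\end{remark}

\subsection{Convergence analysis for $\rho\ge3/8$}

When $\rho<1/2$, an accepted step can move away from the solution set even if $\gamma_k$ is negligible. We measure progress by the distances to all sublevel sets instead. For $x\in\cC$ define
\[
\Psi(x):=\int_0^\infty\dist(x,\cC_u)^2\,du,\qquad \cC_u:=\{z\in\cC:~f(z)\le f^*+u\}.
\]
Note that $0\le\Psi(x_k)\le D^2\Delta_k$.

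\begin{lemma}\label{le:Psi}
If $\rho\ge3/8$ and $\Delta_k\ge1000\gamma_k$, then $\Psi(x_{k+1})\le\Psi(x_k)-t_k\Delta_k^2/4000$.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta_k$, $t=t_k$ and $E=t\|s_k\|^2$. We have $E>0$ because $\Delta>0$. For $v\le\Delta$ put
\[
\psi(v):=\dist(x_{k+1},\cC_{\Delta-v})^2-\dist(x_k,\cC_{\Delta-v})^2,
\]
so that $\Psi(x_{k+1})-\Psi(x_k)=\int_{-\infty}^\Delta\psi(v)\,dv$. Let $v_+=\max\{v,0\}$, and let $z$ be the projection of $x_k$ onto $\cC_{\Delta-v}$. Then $v_+\le f_k-f(z)\le\|s_k\|\|x_k-z\|$, and Proposition~\ref{pr:basic} gives $\psi(v)\le t(E-2v_+)$. If $v\le\rho E-\gamma_k$, then $x_{k+1}\in\cC_{\Delta-v}$ by \eqref{eq:test}, and so $\psi(v)\le-tv_+^2/E$.

If $E\le\Delta/2$, these bounds give
\[
\int_{-\infty}^\Delta\psi(v)\,dv\le t\int_{-\gamma_k}^\Delta(E-2v_+)\,dv=t(E\gamma_k+E\Delta-\Delta^2)\le-\frac{t\Delta^2}4 .
\]
If $E>\Delta/2$, then $\gamma_k\le E/500$. Hence $a:=0.373E$ satisfies $a\le\rho E-\gamma_k\le f_k-f_{k+1}\le\Delta$, and
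\[
\int_{-\infty}^\Delta\psi(v)\,dv\le-\frac{ta^3}{3E}+t\int_a^{E/2}(E-2v)\,dv=tE^2\Big(0.127^2-\frac{0.373^3}3\Big)\le-\frac{tE^2}{1000}\le-\frac{t\Delta^2}{4000}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:38}
Assume (H1) and (H2), and let $(x_k)$ be generated by Algorithm~\ref{alg} with $\rho\ge3/8$. Then, for every $N$,
\[
\varepsilon_N\le\max\Big\{1000\,\gamma_{\lceil N/2\rceil},~\frac{8000D^2}{T_N}\Big\}.
\]
In particular, $\varepsilon_N=\cO(1/\sqrt N)$ if $\gamma_k=1/\sqrt k$.
\end{theorem}
\begin{proof}
Suppose that $\varepsilon_N\ge1000\gamma_{\lceil N/2\rceil}$. For $\lceil N/2\rceil\le k\le N$ we have $\Delta_k\ge\max\{\varepsilon_N,\Psi(x_k)/D^2\}$, so Lemma~\ref{le:Psi} gives
\[
\frac{t_k}{4000}\le\int_{\Psi(x_{k+1})}^{\Psi(x_k)}\frac{dr}{\max\{\varepsilon_N,r/D^2\}^2}.
\]
The same integral over $(0,\infty)$ equals $2D^2/\varepsilon_N$. Summing over $k$ proves the bound, and the rate follows from \eqref{eq:TN}.
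\end{proof}

\subsection{Convergence analysis for arbitrary $\rho$}

The last sum in \eqref{eq:sum} is large only if $f$ often drops during long steps. It must then climb during the other steps, and the next lemma limits how fast it can do so. Put
\[
\lambda:=10\rho^{-1/3}>10,\qquad \nu:=\frac1{70\lambda}=\frac{\rho^{1/3}}{700}.
\]
In the proof we pass to a block of iterations on which the climb is steepest in a H\"older sense. On this block the climb is almost uniform over many scales, and we choose weights for which this contradicts Lemma~\ref{le:ZG}.

\begin{lemma}\label{le:climb}
For all $k<l$,
\[
f_l-f_k\le2\gamma_k^{\nu}\Big(L^2\sum_{i=k}^{l-1}t_i\Big)^{1-\nu}.
\]
\end{lemma}
\begin{proof}
Among the pairs $k\le a<b\le l$, choose one that maximizes $H/T^{1-\nu}$, where $H=f_b-f_a$ and $T=\sum_{i=a}^{b-1}t_i$. We may assume $H>0$. Since $H\le L^2T$, the maximum is at most $H^\nu L^{2(1-\nu)}$. Let $\eta=e^{-3\lambda}$. As $\eta^{-\nu}=e^{3/70}<2$, it suffices to prove $H\le\gamma_k/\eta$. Suppose, to the contrary, that $\gamma_k<\eta H$.

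\smallskip\noindent\emph{Normalization.} For indices in the chosen block, put
\[
\theta_i=\frac{t_i}T,\qquad\tau_i=\sum_{j=a}^{i-1}\theta_j\in[0,1],\qquad F_i=\frac{\eta^\nu(f_i-f_a)}H,\qquad E_i=\frac{\eta^\nu t_i\|s_i\|^2}H .
\]
By maximality, $F_j-F_i\le\eta^\nu(\tau_j-\tau_i)^{1-\nu}\le\tau_j-\tau_i+\eta$ for $a\le i\le j\le b$. Define
\[
\Phi_i=\max_{a\le j\le i}(\tau_j-F_j),\qquad\xi_i=\Phi_i-(\tau_i-F_i),\qquad\mu_i=\Phi_{i+1}-\Phi_i .
\]
Then $0\le\xi_i\le\eta$, $\mu_i\ge0$, and
\[
\mu:=\sum_{i=a}^{b-1}\mu_i=\Phi_b\le1-\eta^\nu+\eta\le\frac3{70}+\eta\le\frac1{20}.
\]
The definitions also give
\begin{equation}\label{eq:incr}
F_{i+1}-F_i=\theta_i-\mu_i+\xi_{i+1}-\xi_i ,
\end{equation}
and \eqref{eq:test} gives $\rho E_i\le F_i-F_{i+1}+\eta$. Hence $\theta_i+\rho E_i\le\mu_i+2\eta$, which implies
\begin{equation}\label{eq:atoms}
\theta_i\le\mu_i+2\eta,\qquad\rho\,\theta_iE_i\le\frac{\mu_i^2}4+2\eta\theta_i .
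\end{equation}

\smallskip\noindent\emph{Choice of weights.} Let $r_0=e^{-\lambda}$. For $u\in[0,1]$ let $I(u)=\{i:~a\le i<b,~\tau_{i+1}\le u\}$. For $i\in I(u)$ put
\[
V_i=\lambda^2\sum_{j\in I(u),\,j\ge i}\mu_j^2,\qquad y_i=\frac1{\max\{r_0,~u-\tau_{i+1},~\sqrt{V_i}\}} .
\]
These weights are non-decreasing in $i$ and at most $1/r_0$. Set $Y(u)=\sum_{i\in I(u)}y_i\theta_i$ and $Z(u)=\sum_{i\in I(u)}y_i\mu_i$. We select $u$ by averaging.

Call a pair $(u,r)$ with $r_0\le r\le u\le1$ \emph{good} if $(u-r,u]$ contains some point $\tau_{j+1}$ and
\[
\lambda^2\sum_{j:~\tau_{j+1}\in(u-r,u]}\mu_j^2\le r^2 .
\]
If $(u,r)$ is good and $u-r\in[\tau_i,\tau_{i+1})$, then $i\in I(u)$ and $y_i\ge1/r$. Therefore $Y(u)$ is at least the integral of $1/r$ over the $r$ for which $(u,r)$ is good.

Fix $r\in[r_0,1]$. The first requirement fails on a set of $u\in[r,1]$ of measure $\sum_i(\theta_i-r)_+$. This is at most $\mu$, by \eqref{eq:atoms} and $2\eta\le r_0$. Where the second requirement fails, the numbers $\min\{1,\lambda^2\mu_j^2/r^2\}$ with $\tau_{j+1}\in(u-r,u]$ add up to at least $1$. So it fails on a set of measure at most $r\sum_j\min\{1,\lambda^2\mu_j^2/r^2\}$. Since $\int_0^\infty\min\{1,c^2/r^2\}\,dr=2c$ for $c\ge0$, we obtain
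\[
\int_0^1Y(u)\,du\ge\int_{r_0}^1\frac{1-r-\mu}r\,dr-2\lambda\mu\ge\lambda-1-3\lambda\mu .
\]
Moreover, $\int_0^1Z(u)\,du\le\mu\int_0^1dr/\max\{r_0,r\}=\mu(1+\lambda)$. We can thus fix $u$ such that $Y=Y(u)$ and $Z=Z(u)$ satisfy
\begin{equation}\label{eq:YZ}
Y-2Z\ge\lambda-1-5\lambda\mu-2\mu\ge\tfrac34\lambda-1.1 .
\end{equation}
In particular, $I(u)$ is non-empty. All sums below run over $I(u)$.

\smallskip\noindent\emph{The contradiction.} Lemma~\ref{le:ZG}, multiplied by $\eta^\nu/(TH)$, reads
\begin{equation}\label{eq:ZGn}
2\sum_jy_j\theta_j\sum_{i<j}y_i(F_{i+1}-F_i)\le\sum_jy_j^2\theta_jE_j .
\end{equation}
Summation by parts gives $\sum_{i<j}y_i(\xi_{i+1}-\xi_i)\ge-\eta/r_0=-e^{-2\lambda}$. By \eqref{eq:incr}, the inner sum in \eqref{eq:ZGn} is thus at least $\sum_{i<j}y_i\theta_i-Z-e^{-2\lambda}$. By \eqref{eq:atoms}, $y_j\theta_j\le1/\lambda+2e^{-2\lambda}$. Using \eqref{eq:YZ} and $\lambda>10$, we see that the left side of \eqref{eq:ZGn} is at least
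\[
Y^2-\sum_jy_j^2\theta_j^2-2Y(Z+e^{-2\lambda})\ge Y(Y-2Z-0.2)\ge\frac{\lambda^2}4 .
\]
For the right side, note that $V_a\le\lambda^2$ and $\lambda^2\mu_j^2=V_j-V_{j+1}$, where $V_{j+1}:=0$ for the last $j$. Hence
\[
\lambda^2\sum_jy_j^2\mu_j^2\le\sum_j\frac{V_j-V_{j+1}}{\max\{r_0^2,V_j\}}\le\int_0^{\lambda^2}\frac{dv}{\max\{r_0^2,v\}}=1+2\lambda+2\ln\lambda\le3\lambda .
\]
Now \eqref{eq:atoms} gives $\rho\sum_jy_j^2\theta_jE_j\le3/(4\lambda)+2\eta/r_0^2\le1/\lambda$. Thus \eqref{eq:ZGn} implies $\rho\lambda^3\le4$, whereas $\rho\lambda^3=1000$.
\end{proof}

\begin{theorem}\label{th:upper}
Assume (H1) and (H2), let $(x_k)$ be generated by Algorithm~\ref{alg} with any $\rho\in(0,1)$, and let $\nu=\rho^{1/3}/700$. Then, for every $N$, with $m=\lceil N/2\rceil$,
\[
\varepsilon_N\le\frac{\rho D^2+\alpha LD}{2\rho\,T_N}+\frac{\gamma_m}{2\rho}+\frac2\rho\,\gamma_m^\nu(\alpha L^2)^{1-\nu}.
\]
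In particular, $\varepsilon_N=\cO(N^{-\rho^{1/3}/1400})$ if $\gamma_k=1/\sqrt k$.
\end{theorem}
\begin{proof}
For $r>0$ let $Q(r)$ be the sum of $f_k-f_{k+1}$ over the $k\in\{m,\dots,N\}$ with $t_k>r$. The last sum in \eqref{eq:sum} equals $\int_0^\alpha Q(r)\,dr$.

Suppose that there is at least one such $k$. There are at most $T_N/r$ of them, so the other indices form at most $2T_N/r$ blocks of consecutive integers. By Lemma~\ref{le:climb} and concavity, the net increases of $f$ over these blocks add up to at most $2\gamma_m^\nu(2T_N/r)^\nu(L^2T_N)^{1-\nu}$. Since $f_m-f_{N+1}\le LD$, it follows that
\[
Q(r)\le LD+2\gamma_m^\nu L^{2(1-\nu)}T_N(2/r)^\nu .
\]
This also holds when there is no such $k$. Because $2^\nu/(1-\nu)\le2$, integration gives
\[
\int_0^\alpha Q(r)\,dr\le\alpha LD+4\gamma_m^\nu(\alpha L^2)^{1-\nu}T_N .
\]
Inserting this in \eqref{eq:sum} proves the bound, and the rate follows from \eqref{eq:TN}.
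\end{proof}

\section{Worst-case examples}\label{sec:ex}

We now show that the exponent $\nu$ in Theorem~\ref{th:upper} has the right order. Fix $\alpha,\beta,L,D$ and $\kappa\in(0,1)$. Let $q:=\beta^{-\kappa}$, so that $1<q<1/\beta$, and define
\begin{equation}\label{eq:const}
\begin{gathered}
P:=\frac3{2(q-1)},\qquad\Lambda:=\frac{P+\beta}{1-\beta},\qquad K:=\frac\Lambda{1-q\beta},\qquad B:=\frac\Lambda\beta\Big(\frac Kq+\frac1{q-1}\Big),\\
U:=\max\Big\{\frac{qB^2}{(q-1)K},~2B\Big(\Lambda+\frac1\beta\Big)\Big\},\qquad S:=U+qK .
\end{gathered}
\end{equation}
These numbers depend only on $\beta$ and $\kappa$. The construction needs one more assumption:
\begin{enumerate}
\item[(H3)] $2\rho(q-1)S<1$.
\end{enumerate}
By (H3), we can fix $\delta\in(0,1)$ so small that, with $\sigma:=\delta^2/\alpha$,
\begin{equation}\label{eq:delta}
\frac1{q-1}+\Big(\rho(1+\delta)^2+\frac{\delta^2}2\Big)S\le P,\qquad\delta^2\Big(\Lambda+\frac1\beta\Big)\le\frac12,\qquad\sigma D\le\frac L2 .
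\end{equation}
We then fix $\bar d>0$ so small that
\begin{equation}\label{eq:dbar}
\sqrt{S\bar d}\le\frac L4,\qquad\alpha\Big(2+\frac1\delta\Big)\sqrt{S\bar d}\le\frac D2,\qquad(4S+P)\sqrt{\bar d}\le\frac L2(1-\beta)\sqrt U .
\end{equation}
{\it None of these constants depends on $N$ or on $(\gamma_k)$.} We first prescribe step sizes $t_k$, then points $x_k$, and finally a function on which Algorithm~\ref{alg} produces them.

\subsection{The step sizes}

Let $N$ and $(\gamma_k)$ be given, and let $J\ge0$ be the least integer with $P\alpha\beta^J\bar d\le\gamma_N$. For integers $j\ge0$ and $1\le k\le N$ put
\[
h_j:=\alpha\beta^j,\qquad d_j:=\bar d\,q^{j-J},\qquad J_k:=\min\{j\ge0:~Ph_jd_j\le\gamma_k\}.
\]
The products $h_jd_j$ decrease geometrically with ratio $q\beta$, and $J_1\le\dots\le J_N\le J$.

Iteration $k$ receives a \emph{level} $\ell_k$, and we set $t_k:=h_{\ell_k}$ and $\vartheta_k:=1-\sigma t_k\in(0,1)$. For each $j\ge0$ we keep a discounted sum of the step sizes used since the last iteration of level at most $j$:
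\[
A_j(1):=0,\qquad A_j(k+1):=\begin{cases}\vartheta_kA_j(k)+t_k&\text{if } j<\ell_k,\\0&\text{if } j\ge\ell_k.\end{cases}
\]
We also set $A_{-1}(k):=0$, $\ell_0:=0$ and $t_0:=\alpha$. The levels are chosen successively for $k=1,\dots,N$ by the following rule.
\begin{itemize}
\item If $j:=\ell_{k-1}-1\ge0$ and $A_j(k)\ge Ph_j$, then $\ell_k:=j$, and we call iteration $k$ \emph{promoted}.
\item Otherwise $\ell_k:=J_k$.
\end{itemize}

\begin{lemma}\label{le:sched}
We have $\ell_{k-1}-1\le\ell_k\le J_k$ for $1\le k\le N$, and $0\le A_j(k)\le\Lambda h_j$ for $j\ge0$ and $1\le k\le N+1$.
\end{lemma}
\begin{proof}
The first claim follows by induction, since $(J_k)$ is non-decreasing. It implies $A_j\equiv0$ for $j\ge J$. For smaller $j$ we argue by downward induction.

We first check, by induction on $k$, that $\ell_k>j$ implies $A_j(k)-A_{j+1}(k)<Ph_j$. If $\ell_{k-1}\le j$, the difference is zero. If $\ell_{k-1}=j+1$, it equals $A_j(k)$, which is less than $Ph_j$ because iteration $k$ was not promoted. If $\ell_{k-1}>j+1$, it equals $\vartheta_{k-1}$ times the preceding difference.

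Consequently, $A_j(k+1)$ is either zero or at most $Ph_j+\Lambda h_{j+1}+h_{j+1}=\Lambda h_j$.
\end{proof}

\subsection{The trajectory}

Put $\omega_0:=Kd_0$ and $\omega_j:=K(d_j-d_{j-1})$ for $j\ge1$, so that $\omega_0+\dots+\omega_j=Kd_j$. Define
\[
m_j:=\sum_{i=0}^{j-1}(d_i+\omega_i)\le\Big(\frac1{q-1}+\frac Kq\Big)d_j,\qquad b_k:=\frac{m_{\ell_k}A_{\ell_k-1}(k+1)}{t_k}\quad(0\le k\le N).
\]
Then $b_k=0$ if $\ell_k=0$. Lemma~\ref{le:sched} and \eqref{eq:const} give
\begin{equation}\label{eq:bk}
0\le b_k\le Bd_{\ell_k},\qquad b_k^2\le Ud_{\ell_k}\,\omega_{\ell_k}.
\end{equation}

We introduce vectors $u_0,\dots,u_N$, and vectors $w_j(k)$ for $0\le j\le J+1$ and $1\le k\le N+1$. Each $w_j(1)$ is a new vector. For $k\ge1$, we set $w_j(k+1)=w_j(k)$ if $j<\ell_k$, and let $w_j(k+1)$ be a new vector if $j\ge\ell_k$. We require
\[
\|u_k\|^2=Ud_{\ell_k},\qquad\|w_j(k)\|^2=\omega_j,\qquad\ip{u_k}{w_{\ell_k}(k+1)}=-b_k,
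\]
and that all other pairs of distinct vectors be orthogonal. The exceptional pairs are disjoint, and \eqref{eq:bk} is the Cauchy--Schwarz condition for each of them. So such vectors exist in some $\R^n$. For $1\le k\le N$ define
\[
v_k:=\sum_{j=0}^{\ell_k+1}w_j(k),\qquad a_k:=u_k+v_k,\qquad G_k:=\sum_{j\ge0}d_jA_j(k)\ge0,
\]
and note that $\|a_k\|^2=Sd_{\ell_k}$. The trajectory is
\begin{equation}\label{eq:traj}
x_1:=-\alpha u_0,\qquad x_{k+1}:=\vartheta_kx_k-t_ka_k .
\end{equation}
Since $x_k$ is a combination of $u_0,a_1,\dots,a_{k-1}$, it is orthogonal to $u_i$ for $i\ge k$, and to every $w_j(i)$ that is new at a time $i>k$.

\begin{lemma}\label{le:traj}
For $1\le i,k\le N$ the following hold:
\begin{itemize}
\item[(i)] $-t_i\|u_i\|^2\le\ip{u_i}{x_k}\le0$;
\item[(ii)] $\ip{a_i}{x_k}\le\ip{a_k}{x_k}=G_k$;
\item[(iii)] $\alpha^2Ud_0/4\le\|x_k\|^2\le\alpha Sd_0/\sigma$.
\end{itemize}
\end{lemma}
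\begin{proof}
(i) We allow $i=0$ here. Only $k>i$ needs proof. Let $j=\ell_i$, and let $p$ be the first index after $i$ with $\ell_p\le j$, or $p=N$ if there is none. By Lemma~\ref{le:sched}, $\ell_p\ge j-1$. Hence $\ip{u_i}{a_l}$ equals $-b_i$ for $i<l\le p$, and it is zero for $l>p$. Start from $\ip{u_i}{x_{i+1}}=-t_i\|u_i\|^2$ and use the identity $\vartheta_l(1-\sigma A)=1-\sigma(\vartheta_lA+t_l)$. Induction gives
\begin{equation}\label{eq:ui}
\ip{u_i}{x_k}=-t_i\|u_i\|^2(1-\sigma A)+b_iA\qquad(i<k\le p+1),
\end{equation}
where $A=A_j(k)$ for $k\le p$, and $A=\vartheta_pA_j(p)+t_p$ for $k=p+1$. In both cases $0\le A\le(\Lambda+1/\beta)t_i$, so $\sigma A\le1/2$ by \eqref{eq:delta}. Thus \eqref{eq:ui} is at least $-t_i\|u_i\|^2$ and at most $t_id_j\big(B(\Lambda+1/\beta)-U/2\big)\le0$. Each later iteration only multiplies this inner product by a factor in $(0,1)$.

(ii) We first claim that
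\begin{equation}\label{eq:wj}
\ip{w_j(k)}{x_k}=m_jA_{j-1}(k)-(m_j+\omega_j)A_j(k)\qquad(0\le j\le J+1).
\end{equation}
Both sides vanish for $k=1$. Consider the passage from $k$ to $k+1$. If $j<\ell_k$, each side is multiplied by $\vartheta_k$ and then reduced by $t_k\omega_j$ (recall that $m_0=0$). If $j=\ell_k$, both sides become $t_kb_k$. If $j>\ell_k$, both become zero. This proves \eqref{eq:wj}.

Since $m_j+\omega_j=m_{j+1}-d_j$, summation gives, for $0\le r\le J+1$,
\begin{equation}\label{eq:tail}
\sum_{j=r}^{J+1}\ip{w_j(k)}{x_k}=m_rA_{r-1}(k)+\sum_{j\ge r}d_jA_j(k)\ge0 .
\end{equation}
The terms with $j>\ell_k+1$ vanish, because then $j-1\ge\ell_{k-1}$. Taking $r=0$ yields $\ip{a_k}{x_k}=\ip{v_k}{x_k}=G_k$.

Suppose that $i>k$, and let $r=\min\{\ell_k,\dots,\ell_{i-1}\}\le\ell_i+1$. For $j<r$ we have $w_j(i)=w_j(k)$. The vectors $w_j(i)$ with $j\ge r$, and also $u_i$, are orthogonal to $x_k$. So \eqref{eq:tail} gives $\ip{a_i}{x_k}=\sum_{j<r}\ip{w_j(k)}{x_k}\le G_k$.

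Suppose now that $i<k$. Let $r=\min\{\ell_i,\dots,\ell_{k-1}\}$, let $p\ge i$ be the first index with $\ell_p=r$, and put $\Pi=\vartheta_i\cdots\vartheta_{k-1}$. For all $l\ge i$ we have $\ip{v_i}{a_l}=\ip{v_i}{v_l}\ge0$. Moreover $w_j(p)=w_j(i)$ for $j\le r$, so $\ip{v_i}{v_p}\ge Kd_r$. From \eqref{eq:traj} and (i) we get
\[
\ip{a_i}{x_k}\le\ip{v_i}{x_k}\le\Pi\,(G_i-Kh_rd_r).
\]
By Lemma~\ref{le:sched}, $\sum_{j\ge r}d_jA_j(i)\le\Lambda h_rd_r/(1-q\beta)=Kh_rd_r$. For $j<r$ we have $A_j(k)\ge\Pi A_j(i)$. Therefore $\ip{a_i}{x_k}\le\Pi\sum_{j<r}d_jA_j(i)\le G_k$.

(iii) Since $\ip{a_k}{x_k}\ge0$,
\begin{equation}\label{eq:norm}
\|x_{k+1}\|^2\le\vartheta_k\|x_k\|^2+t_k^2Sd_{\ell_k}.
\end{equation}
The upper bound holds for $k=1$, and it follows for all $k$ by induction because $t_kd_{\ell_k}\le\alpha d_0$. For the lower bound, let $i\in\{0,\dots,k-1\}$ be the last index with $\ell_i=0$. Then $b_i=0$, and \eqref{eq:ui} gives $\|x_k\|\ge\alpha\|u_i\|/2$.
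\end{proof}

\subsection{Lower complexity bounds}

It remains to make the line search accept $t_k$ and reject every longer trial step.

\begin{theorem}\label{th:lower}
Let $\kappa\in(0,1)$ and assume (H3). There are $c,\sigma>0$, depending only on $\alpha,\beta,\rho,\kappa,L,D$, with the following property. For every $N$ and every positive non-increasing $(\gamma_k)$, there are a dimension $n$, a problem \eqref{eq:prob} satisfying (H1) and (H2) with $f$ $\sigma$-strongly convex, a point $x_1$ and a choice of subgradients for which Algorithm~\ref{alg} gives
\[
\varepsilon_N\ge c\,\min\{1,\gamma_N\}^{\kappa}.
\]
\end{theorem}
\begin{proof}
Let $\cC$ be the closed ball of radius $D/2$ centered at $0$. Define $f:=g+\frac L2W+\frac\sigma2\|\cdot\|^2$, where
\[
g(x):=\max\Big\{0,\max_{1\le i\le N}\ip{a_i}{x}\Big\},\qquad W(x):=\max\Big\{0,\max_{1\le i\le N}\Big(-\frac{\ip{u_i}{x}}{\|u_i\|}-t_i\|u_i\|\Big)\Big\}.
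\]
By \eqref{eq:delta} and \eqref{eq:dbar}, the subgradients of the three terms of $f$ on $\cC$ have norms at most $L/4$, $L/2$ and $L/4$. Thus (H1) holds, and $f^*=f(0)=0$.

Lemma~\ref{le:traj} gives $W(x_k)=0$ and $g(x_k)=\ip{a_k}{x_k}=G_k$ for $k\le N$. Hence $s_k:=a_k+\sigma x_k$ is a subgradient at $x_k$ of both $f-\frac L2W$ and $f$, and $x_{k+1}=x_k-t_ks_k$.

Fix $k<N$, and write $\ell=\ell_k$ and $d=d_\ell$, so that $d_0\le d\le\bar d$. By Lemma~\ref{le:traj}(iii),
\[
\|x_k\|\le\frac\alpha\delta\sqrt{Sd},\qquad\|s_k\|\le(1+\delta)\sqrt{Sd}.
\]
By \eqref{eq:dbar}, all points $x_k-ts_k$ with $0\le t\le\alpha$ lie in $\cC$, so the projection plays no role. The same estimate gives $x_1\in\cC$ when $N=1$.

\smallskip\noindent\emph{The step size $t_k$ is accepted.} The recursion for $A_j$ gives $G_{k+1}-G_k\le t_kd/(q-1)-dA_\ell(k)$. By \eqref{eq:norm}, the quadratic term of $f$ increases by at most $\delta^2St_kd/2$. So \eqref{eq:delta} yields
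\[
f(x_{k+1})-f(x_k)+\rho t_k\|s_k\|^2\le d\,\big(Pt_k-A_\ell(k)\big).
\]
If iteration $k$ is promoted, the right side is at most $0$. Otherwise $\ell=J_k$, and it is at most $Ph_\ell d_\ell\le\gamma_k$.

\smallskip\noindent\emph{Longer trial steps are rejected.} Let $\ell\ge1$ and $t_k/\beta\le t\le\alpha$. Since $\ell-1<J_k$, we have $\gamma_k<Ph_{\ell-1}d_{\ell-1}\le Ptd$. Also $\ip{u_k}{x_k}=0$ and $\ip{u_k}{s_k}=\|u_k\|^2$, so
\[
W(x_k-ts_k)\ge(t-t_k)\|u_k\|\ge(1-\beta)t\sqrt{Ud}.
\]
The subgradient inequality for $f-\frac L2W$ and \eqref{eq:dbar} now give
\[
f(x_k-ts_k)-f(x_k)\ge-4Std+\frac L2(1-\beta)t\sqrt{Ud}\ge Ptd>\gamma_k .
\]

\smallskip
By Lemma~\ref{le:sched}, $t_k\le\min\{\alpha,t_{k-1}/\beta\}$. Hence $t_k$ is among the trial steps under either option in Step~3, and by induction Algorithm~\ref{alg} generates $x_1,\dots,x_N$. Finally, Lemma~\ref{le:traj}(iii) gives
\[
f(x_k)-f^*\ge\frac\sigma2\|x_k\|^2\ge\frac{\sigma\alpha^2U\bar d}8\,\beta^{J\kappa}\qquad(1\le k\le N),
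\]
and $\beta^J\ge\min\{1,\beta\gamma_N/(P\alpha\bar d)\}$ by the minimality of $J$.
\end{proof}

\begin{remark}\label{rm:num}
Take $\beta=1/2$ and $\kappa=\log_2(3/2)<0.585$, so that $q=3/2$. Then $P=3$, $\Lambda=7$, $K=28$, $B=868/3$, $U=26908/3$ and $S<9012$. So (H3) holds for every $\rho\le10^{-4}$. For such $\rho$ and any fixed $\zeta>0$, the worst-case error is at least of order $N^{-0.3}$ if $\gamma_k=\zeta/\sqrt k$. If $\gamma_k=\zeta/k$, it is at least of order $N^{-0.6}$ on $\sigma$-strongly convex functions. Thus neither of the rates $\cO(1/\sqrt N)$ and $\cO(1/N)$ of \cite{FGSS} extends to Algorithm~\ref{alg} with these parameters.
\end{remark}

Theorem~\ref{th:lower} might suggest using very small tolerances. The next result shows that this does not help, because the method can then be stalled at a kink.

\begin{theorem}\label{th:all}
Let $\kappa\in(0,1)$ and assume (H3). With different constants $c,\sigma>0$, Theorem~\ref{th:lower} also holds with the conclusion
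\[
\varepsilon_N\ge c\,N^{-\kappa/(1-\kappa)}.
\]
\end{theorem}
\begin{proof}
We use Theorem~\ref{th:lower} with $L\sqrt{\rho/8}$ and $D/2$ in place of $L$ and $D$. Let $c_0\le1$ be its constant, and put $\gamma_*:=(c_0/(2N))^{1/(1-\kappa)}<1$. For the tolerances $\max\{\gamma_k,\gamma_*\}$, it provides $f$ and $\cC$ with $f^*=0$, and a run with $f(x_k)\ge c_0\gamma_*^\kappa=2N\gamma_*$ for all $k\le N$. Consider
\[
F(x,y):=f(x)+\frac L2|y|+\frac L{2D}y^2\qquad\text{on }\cC\times[-D/4,D/4].
\]
This problem satisfies (H1) and (H2) with $L$ and $D$. Its optimal value is $0$, and $F$ is strongly convex with a modulus independent of $N$ and $(\gamma_k)$.

Start at $(x_1,0)$. Let $p\le N$ be the first index with $\gamma_p<\gamma_*$, or $p=N$ if there is none. For $k<p$ choose the subgradient $(s_k,0)$. This reproduces the given run up to $(x_p,0)$. From then on, choose subgradients whose last coordinate has absolute value at least $L/2$, and denote the iterates by $(x_k',y_k')$.

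Let $p<k\le N$, and let $T$ be the sum of the step sizes used in iterations $p,\dots,k-1$. The projection acts separately on the two factors. So the bound on the subgradients of $f$ and the test \eqref{eq:test} give
\[
f(x_p)-\frac{\rho L^2}8T\le f(x_k')\le F(x_k',y_k')\le f(x_p)-\frac{\rho L^2}4T+N\gamma_* .
\]
Hence $\rho L^2T/8\le N\gamma_*$, and so $F(x_k',y_k')\ge N\gamma_*$. We conclude that
\[
\varepsilon_N\ge N\gamma_*=(c_0/2)^{1/(1-\kappa)}N^{-\kappa/(1-\kappa)}.\qedhere
\]
\end{proof}

We can now combine the upper and lower bounds. Fix $\alpha,\beta,\rho,L,D$ and one of the options in Step~3, and define
\[
{\cal E}_N:=\inf_{(\gamma_k)}~\sup~\varepsilon_N .
\]
The infimum is over all positive non-increasing sequences, which may depend on $N$ and on the fixed parameters. The supremum is over all dimensions, all problems satisfying (H1) and (H2), all starting points and all choices of subgradients.

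\begin{theorem}\label{th:main}
For each $\beta\in(0,1)$ there are $\rho_\beta\in(0,1)$ and $C_\beta>0$ with the following property. If $0<\rho\le\rho_\beta$ and $\alpha,L,D>0$, then there are $c_1,c_2>0$, independent of $N$, such that
\[
c_1N^{-C_\beta\,\rho^{1/3}}\le{\cal E}_N\le c_2N^{-\rho^{1/3}/1400}\qquad\text{for all }N\ge1 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper} with $\gamma_k=1/\sqrt k$. For the lower bound, let $\kappa$ range over $(0,1/2]$; the implied constants below depend only on $\beta$. The number $q-1$ has exact order $\kappa$, and $1-q\beta\ge1-\sqrt\beta$. By \eqref{eq:const}, $P$, $\Lambda$ and $K$ have exact order $1/\kappa$. Therefore $B=\cO(\kappa^{-2})$ and $S=\cO(\kappa^{-4})$. So there is $M=M(\beta)\ge1$ such that $2(q-1)S<(M/\kappa)^3$ for all these $\kappa$.

If $\rho\le\rho_\beta:=(2M)^{-3}$, then $\kappa:=M\rho^{1/3}$ is at most $1/2$ and satisfies (H3). Since $\kappa/(1-\kappa)\le2\kappa$, Theorem~\ref{th:all} gives the lower bound with $C_\beta=2M$.
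\end{proof}

\section{Conclusions}\label{sec:concl}

On compact sets, the rate $\cO(1/\sqrt N)$ of \cite{FGSS} holds with a fixed cap and any Armijo constant $\rho\in[3/8,1)$. For sufficiently small $\rho$, no non-increasing tolerances recover this rate for Algorithm~\ref{alg}, and the best dimension-free exponent has exact order $\rho^{1/3}$. Three questions remain. We have not determined the constant in front of $\rho^{1/3}$. For $\beta=1/2$ and $\gamma_k=1/\sqrt k$, we know that the rate $\cO(1/\sqrt N)$ fails for $\rho\le10^{-4}$ and holds for $\rho\ge3/8$, but not where the transition occurs. Finally, the dimension of our examples grows with $N$, and the behavior in a fixed dimension may be different.

\end{document}
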